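# Exact exponent of Davis–Putnam search trees for random positive 1-in-K-SAT at large K

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order for large $K$, the exponent of the best possible Davis–Putnam tree for random positive 1-in-$K$-SAT with $N$ variables and $M$ clauses. Fix $\lambda>1$ and let $M/N=\frac{\lambda}{\lambda-1}\frac{\ln K}{K}$. With probability tending to one as $N\to\infty$, every complete search tree that branches on variables has $\exp[(\ln\lambda-1+1/\lambda+o(1))M]$ nodes, where $o(1)$ vanishes as $K\to\infty$. This holds for every branching rule, even if nodes are pruned by linear programming and by testing all subformulae of up to $M/\ln^5K$ clauses. At the annealing bound for satisfiability, and at the proven transition of the regular ensemble, the size is $\exp[(1/e+o(1))M]$.

## I. INTRODUCTION

Random satisfiability problems are standard benchmarks for backtracking algorithms. Their difficulty is usually reported as an exponent fitted to the running time of one program, and it is hard to tell how much of that number is due to the program rather than the problem.

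Positive 1-in-$K$-SAT, also called exact cover, is a case in point. Knysh, Smelyanskiy and Morris [1] bounded its transition by trimming the formula to a core and applying the annealing approximation. They also ran the Davis–Putnam (DP) algorithm [2] for $K=3$ and found a peak complexity of about $\exp(0.0067N)$. Sorting the variables by degree helped greatly. They conjectured that the problem is much easier than $K$-SAT, and pointed to algorithms that simplify the formula during the search. We ask how far better orderings and such simplifications can lower the exponent.

More is known about the transition than about the search. Kalapala and Moore [3] bounded the transition from below for $K=3$, and Moore [4] located it exactly in the regular ensemble. Backtracking on this problem continues to be studied numerically [5]. Exponential lower bounds for random formulae begin with Chvátal and Szemerédi [6]. They were extended to many constraint problems [7], and Chan and Molloy [8] classified the models with exponential resolution complexity at every density. These results do not determine the constant in the exponent. Cocco and Monasson [9] estimated that constant for particular heuristics on 3-SAT. Lower bounds for search guided by linear programming are known for other families of instances [10]. To our knowledge, the exponent of the optimal tree for random exact cover has not been found in any limit.

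We find it for large $K$, when $KM/N$ exceeds $\ln K$ by a fixed factor. The size of a search tree is at most a polynomial times the number of assignments that put at most one true variable in each clause. We prove that the annealing bound on this number is also, to leading order in the exponent, a *lower* bound for every complete tree that branches on variables. The best and the worst branching rules therefore have the same leading exponent. Trimming and linear programming do not change it.

The proof answers the queries of the tree adversarially, as in the games of Ref. [11]. It has two steps. First we show that local damage to a partial assignment can be repaired. Then we show that the answers can be steered so that the variables already answered "false" never use up the supply of usable ones. Several ingredients of the first step have precedents: restoring expansion by a closure [12], closing a set under short paths [13], Haxell's condition for hypergraph matchings [14], and repairing on a hierarchy of scales [15]. The steering is what produces the exact constant.

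Section II defines the model, computes the annealing bound and states the theorem. Sections III and IV carry out the two steps. Section V evaluates the result at the transition, and Section VI is a summary. The probabilistic estimates for the lower bound are in the Appendix.

## II. POSITIVE 1-IN-K-SAT MODEL

An instance has $N$ boolean variables and $M$ clauses of $K$ variables each. A clause is satisfied if exactly one of its variables equals 1. Fix $\lambda>1$. We treat two ensembles together.

1. In the *Poisson* ensemble of Ref. [1] there are $M=\lceil\alpha N\rceil$ independent uniform clauses, where $\alpha=\frac{\lambda}{\lambda-1}\frac{\ln K}{K}$. Here we put $r=\lceil \ln K/(\lambda-1)\rceil$.
2. In the *regular* ensemble of Ref. [4] every variable has degree $r$, where $|r-\ln K/\ln\lambda|\le3$. The $rN=KM$ occurrences are matched uniformly to the positions in the clauses.

In both we condition on no clause repeating a variable. For fixed $K$ this event has probability bounded away from zero, so it can be ignored in proving that something holds *almost always*, that is, with probability tending to 1 as $N\to\infty$. The limit $N\to\infty$ is always taken first, and $o(1)$ denotes a quantity that then vanishes as $K\to\infty$.

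We identify a variable with the set of clauses containing it and call it an *edge*. An edge of size $r$ is an *$r$-edge*. A *packing* is a set of pairwise disjoint edges. Solutions are the packings that cover all clauses.

### A. Concept of a search tree

A *search tree* is a binary decision tree that queries variables, none twice on a path. Each node carries a partial assignment. A node may be a leaf only if one of the following holds:

- (a) every clause contains a variable set to 1;
- (b) some set of at most $M/\ln^5K$ clauses is satisfied by no extension of the assignment;
- (c) no extension with values in $[0,1]$ makes the sum in every clause equal to 1.

A node at which some clause has two true variables must be a leaf. The tree may depend on the whole formula in any way.

A run of DP on an unsatisfiable formula gives such a tree. Each unit propagation is a query with one child of type (b), so the size of the tree and the number of recursive calls agree within a factor $O(N)$. The trimming of Ref. [1] only deletes or weakens constraints, so lower bounds for search trees also cover DP with trimming at every node. Condition (c) covers branch-and-bound with the linear relaxation. On a satisfiable formula, a search tree describes a complete search rather than one that stops at the first solution.

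### B. Annealing bound

Let $\mathcal N_t$ be the number of packings that cover exactly $tM$ clauses. Consider sets of $j=\mu N/K$ variables. Their number is at most
$$(eN/j)^j\le\exp[(N/K)(\mu\ln K+1)].$$

In the Poisson ensemble this is at most $\exp[M(\mu(1-1/\lambda)+o(1))]$. A given set contributes to $\mathcal N_t$ with probability at most
$$\binom{M}{tM}\mu^{tM}e^{-\mu(1-1/K)M}.$$
The product of the two bounds is largest at $\mu=t/(1/\lambda-1/K)$.

In the regular ensemble $\mu=t$, so there are at most $\exp[M(t\ln\lambda+o(1))]$ sets. Each is a packing with probability
$$\prod_{0\le i<tM}\frac{KM-Ki}{KM-i}=\exp[M(-t-(1-t)\ln(1-t)+o(1))].$$

Both calculations give, uniformly in $t$,
$$\mathbb E[\mathcal N_t]\le e^{M(\sigma(t)+o(1))},\qquad \sigma(t)=t(\ln\lambda-1)-(1-t)\ln(1-t).\tag{1}$$
Since $\sigma'(t)=\ln[\lambda(1-t)]$, the maximum is at $t=1-1/\lambda$ and equals
$$s(\lambda)=\ln\lambda-1+1/\lambda .\tag{2}$$

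An internal node of a search tree is determined by its depth and its true variables, which form a packing. Markov's inequality therefore gives the upper bound in the following statement.

**Theorem.** *Fix $\lambda>1$ and $\varepsilon>0$, and let $K\ge K_0(\lambda,\varepsilon)$. In either ensemble, almost always, every search tree has between $e^{(s(\lambda)-\varepsilon)M}$ and $e^{(s(\lambda)+\varepsilon)M}$ nodes.*

### C. Properties of a typical formula

Fix a small $\eta>0$. From now on $K$ is large in terms of $\lambda$ and $\eta$, and implied constants depend only on these two numbers.

Let $E=Ne^{-d}d^r/r!$ with $d=KM/N$ in the Poisson ensemble, and $E=N$ in the regular one. In both cases $E=M\lambda^re^{O(\ln r)}$, by Stirling's formula in the first. The typical number of $r$-edges inside a set $U$ of clauses is
$$T(U)=E\,(|U|/M)^r.$$
Put $n_0=\lceil K^{-40}M\rceil$ and $\xi=(1+\eta)^{-r}$.

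A *test* on $U$ consists of an integer function $g$ on $U$ with $|g|\le r^6$ and an interval $I$. An $r$-edge inside $U$ *passes* if the sum of $g$ over it lies in $I$. Let $\pi$ be the probability that the sum of $g$ over $r$ independent uniform clauses of $U$ lies in $I$.

The Appendix shows that the following hold almost always.

- **(P1)** Every subgraph of the clause–variable incidence graph with $k\le100n_0$ vertices has at most $31k/30$ links.
- **(P2)** Any $n_0$ variables have total degree at most $r^2n_0$.
- **(P3)** If $B\subseteq X$ are sets of clauses with $|B|\ge n_0$ and $|X|\le\min(r^3|B|,M/(10r))$, then some $r$-edge meets $X$ in exactly one clause, and that clause is in $B$.
- **(P4)** If $|U|\ge(1/\lambda+\eta)M$, then for every test on $U$ the number of passing edges is between $(\pi/2-\xi)T(U)$ and $(2\pi+\xi)T(U)$.

The lower bound holds for every formula with these properties. No further randomness is used.

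## III. REPAIRING A PARTIAL ASSIGNMENT

A *state* is a partial assignment whose true variables form a packing, and in which every other variable that meets a true one is false. Its unassigned variables are *live*. To *select* a live edge is to set it to 1 and all edges meeting it to 0. To *reject* it is to set it alone to 0.

A state *can serve $k$ requests* if some rule, shown any $k$ clauses one at a time, responds to each by selecting live edges so that the clause is covered. We may assume that each request causes at most one selection. Indeed, we can run the rule on a private copy of the state, and make in the actual state only the selection that covers the requested clause.

### A. Serving a small number of requests

We first show that five live edges per uncovered clause suffice for $n_0$ requests.

Call a clause $a$ *heavy for* a set $S$ of clauses if the incidence graph has three paths of length at most 4 from $a$ to $S\setminus\{a\}$ that leave $a$ through different variables.

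If $0<|S|\le10n_0$, fewer than $9/10$ of the members of $S$ are heavy for $S$. Otherwise, take $S$ together with three paths for each heavy member. This subgraph has at most $10|S|$ vertices. Heavy members have degree at least 3, and vertices outside $S$ have degree at least 2. So links outnumber vertices by at least $0.45|S|-0.1|S|>|S|/3$, contrary to (P1).

The rule keeps a set $Q$ of clauses, initially empty, such that no clause outside $Q$ is heavy for $Q$. It also keeps a planned packing $\Pi$ of initially live edges. The packing covers the initially uncovered clauses of $Q$, and each of its edges meets $Q$.

On a request we add the requested clause to $Q$, and then add heavy clauses one at a time for as long as possible. At most $n_0$ members of $Q$ were requested and the others are heavy for $Q$. Hence $|Q|$ never reaches $10n_0$.

Order the new members so that none is heavy for the set of its predecessors. This can be done by repeatedly removing a member that is not heavy for the remaining set and placing it last. Process them in this order.

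Suppose the current clause $a$ was initially uncovered and is not yet covered by $\Pi$. An edge through $a$ that meets $\Pi$ starts a path of length at most 4 to the old $Q$ or to a predecessor of $a$. There are at most two edges of each kind. If $a$ had five live edges, one of them can therefore be added to $\Pi$. Finally we select the edge of $\Pi$ containing the requested clause, unless that clause is already covered. We conclude:

**(R1)** *A state in which every uncovered clause has at least five live edges can serve $n_0$ requests.*

### B. Concept of a weak set

The number $n_0$ is too small for our purpose. To increase it we need to control sets of clauses as well as single ones.

A nonempty set $B$ of uncovered clauses is *$c$-weak* if there is a set $X\supseteq B$ with $|X|\le c|B|$ such that every live $r$-edge meeting $B$ has at least two clauses in $X$. A state is *$(c,n)$-sound* if all its live edges are $r$-edges and it has no $c$-weak set of size at most $n$. To *repair* a weak set is to request all its clauses.

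Suppose we move on from a state $\Sigma$ by selections and rejections. Along the way we pick sets $B_1,\dots,B_k$, each $c$-weak when picked and each repaired before the next is picked. These sets are disjoint. Let $B$ be their union and let $Y$ be the set of clauses covered since $\Sigma$. Let $X$ be the union of $Y$ and the sets $X_i$ that witness their weakness.

Consider an $r$-edge that was live in $\Sigma$, has not been rejected, and contains $a\in B_i$. If it was live when $B_i$ was picked, it has two clauses in $X_i$. If not, it contained a covered clause at that time, and this clause differs from $a$. Thus:

**(R2)** *There is $X\supseteq B\cup Y$ with $|X|\le c|B|+|Y|$ such that every $r$-edge that was live in $\Sigma$, has not been rejected, and meets $B$ has at least two clauses in $X$.*

Now put $n_j=2^jn_0$ and $c_j=5+3rj$. We show by induction that a $(c_j,n_j)$-sound state can serve $n_j$ requests. For $j=0$ this follows from (R1), because a clause with at most four live edges forms a 5-weak set.

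Let $\Sigma$ be $(c_{j+1},n_{j+1})$-sound. We keep the state $(c_j,n_j)$-sound between requests. When a request arrives, we start the level-$j$ rule afresh and pass the request to it. Using the same run of that rule, we then repair $c_j$-weak sets of size at most $n_j$ until none remains.

We claim that the total size of the sets picked, over all $n_{j+1}$ requests, stays below $n_j$. Consider the first pick at which it does not. Until then each run has received at most $n_j$ requests, so all were served. The union $B$ has $n_j\le|B|\le n_{j+1}$, and
$$|Y|\le r(n_{j+1}+n_j)\le3r|B|.$$
By (R2), $B$ is $c_{j+1}$-weak in $\Sigma$, a contradiction. This proves the claim and completes the induction:

**(R3)** *A $(c_j,n_j)$-sound state can serve $n_j$ requests.*

### C. Good states

Choose $J$ with $M/r^4\le n_J<2M/r^4$, so that $J=O(r)$. Put
$$n=n_J,\qquad c=c_J+5r^2=O(r^2),$$
and call a $(c,n)$-sound state *good*.

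After one selection or rejection, a good state is still $(c_J,n)$-sound. Indeed, adding the $r$ clauses of that edge to a witness shows that a $c_J$-weak set was already $c$-weak before the move. By (R3), we can then restore goodness by repairing $c$-weak sets of size at most $n$, provided their total size stays below $n$.

We also need a good state to start from. Apply (R1) to the empty assignment, and repair $c$-weak sets of size at most $n$ until none remains. Suppose their total size reaches $n_0$, and consider the first pick at which it does. By (R2) and (P2) we obtain $B\subseteq X$ with $n_0\le|B|\le2n$ and $|X|\le(c+r^2)|B|$, such that every $r$-edge meeting $B$ has two clauses in $X$. This contradicts (P3).

The repairs therefore end. Rejecting all remaining live edges of size other than $r$ gives a good state with at most $r^2n_0=o(M)$ covered clauses.

### D. Why the search cannot stop

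In a good state, let $U$ be the set of uncovered clauses and $F$ the set of false $r$-edges inside $U$. Define the *loss*
$$\rho=|F|/T(U).$$
Assume $|U|\ge(1/\lambda+\eta)M$ and $\rho\le1/(10r^4)$. Condition (a) clearly fails. Condition (b) fails by (R3), since $n\ge M/\ln^5K$. It remains to exclude (c).

Suppose the linear relaxation is infeasible. By Farkas' lemma there is a real function $y$ on $U$ with negative total and nonnegative sum on every live edge. Let $p_1\ge p_2\ge\dots$ and $q_1\ge q_2\ge\dots$ be the values of its positive part $y^+$ and negative part $y^-$. Normalize so that $\sum q_k=|U|$. Then $\sum p_k<|U|$.

For $k\le n$ with $q_k>0$, let $B$ consist of the $k$ clauses with the largest $y^-$. Form $X$ by adding the $4r^2k$ clauses with the largest $y^+$. Since $B$ is not $c$-weak, some live edge meets $X$ in only one clause, which is in $B$. Hence $q_k\le r\,p_{4r^2k}$. Summing over $k$,
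$$\sum_{k\le n}q_k\le\frac{|U|}{4r},\qquad\text{and so}\qquad q_n\le r^3 .$$

Consequently $z=\max(y,-r^3)$ has mean at most $1/(4r)$, while $z^-$ has mean at least $1-1/(4r)$. Let $S$ be the sum of $z$ over $r$ independent uniform clauses of $U$. Conditioning on the first term and applying Jensen's inequality gives
$$\mathbb E[S^-]\ge1-\frac1{4r}-\frac{r-1}{4r}=\frac34 .$$
As $S^-\le r^4$, it follows that $\mathbb P[S\le-1/2]\ge1/(4r^4)$.

Apply (P4) to the test $g=\lceil4r\min(z,r^4)\rceil$, $I=(-\infty,0)$. If $S\le-1/2$ then $\sum g<0$, so $\pi\ge1/(4r^4)$. A passing edge has no clause with $z>r^4$, so on it $4r\sum y\le\sum g<0$. It therefore belongs to $F$. This gives $\rho\ge1/(8r^4)-\xi$, a contradiction. We have shown:

**(R4)** *A good state with $|U|\ge(1/\lambda+\eta)M$ and $\rho\le1/(10r^4)$ does not extend the assignment at any leaf of a search tree.*

## IV. MATCHING LOWER BOUND

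We shall walk down the tree and choose among many answers at each stage. This requires many rejections, which enlarge $F$. Each selection reduces $T(U)$, so to keep the loss small it must remove edges from $F$ at almost the same relative rate.

### A. Concept of an effective edge

Take a good state with $|U|\ge(1/\lambda+\eta)M$ and write $T=T(U)$. Suppose
$$\rho\le\varphi=e^{-\ell},\qquad e^{-56\lambda}\sqrt r\le\ell\le\sqrt r .$$
For large $K$, $\varphi$ is smaller than any fixed power of $1/r$, and $\xi$ is smaller than any fixed power of $\varphi$.

Let $\deg(a)$ be the number of edges of $F$ containing $a$. Its mean over $U$ is $r\rho T/|U|$. Call an $r$-edge $v\subseteq U$ *effective* if
$$\sum_{a\in v}\deg(a)\ge\frac{rT}{|U|}\,(r\rho-27\ell\varphi).\tag{3}$$
We show that nearly all edges are effective. If $\rho\le\varphi/r$ the right side is negative and all are, so assume $\rho>\varphi/r$.

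Let $f$ be $\deg$ divided by its mean, and put $h=1-\min(f,2)\in[-1,1]$. Write $\langle\cdot\rangle$ for the mean over $U$, and set
$$\mu=\langle h\rangle=\langle(f-2)^+\rangle,\qquad\nu=\langle h^2\rangle,\qquad H(v)=\sum_{a\in v}h(a).$$
The pointwise identity $fh=h-h^2-(f-2)^+$ gives
$$\frac1{|F|}\sum_{v\in F}H(v)=r\langle fh\rangle=-r\nu.\tag{4}$$

By Bernstein's inequality, the sum of $h$ over $r$ independent uniform clauses differs from $r\mu$ by more than
$$\sqrt{10r\nu\ell}+\tfrac{20}{3}\ell\ \le\ r\nu/2+12\ell$$
with probability at most $2\varphi^5$. Rounding $h$ to multiples of $1/r$ changes such sums by at most 1. Applying (P4) to the two tails, we find that
$$|H(v)-r\mu|\le r\nu/2+13\ell\tag{5}$$
for all but $(4\varphi^5+2\xi)T\le\varphi^4T$ of the $r$-edges inside $U$.

The exceptions form at most a fraction $r\varphi^3$ of $F$, and $|H-r\mu|\le2r$ always. Averaging over $F$ and using (4),
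$$-r\nu\ge r\mu-r\nu/2-14\ell,\qquad\text{that is,}\qquad r\mu+r\nu/2\le14\ell.$$
An edge obeying (5) therefore has $H(v)\le27\ell$. Since $f\ge1-h$, the sum of $f$ over it is at least $r-27\ell$, which implies (3). Thus:

**(R5)** *At most $\varphi^4T$ of the $r$-edges inside $U$ are not effective.*

### B. Walking down the tree

Start at the root with the good state of Section III C. The state will always extend the assignment at the current node.

The walk proceeds in rounds and makes *choices*, described below. Let $\tau M$ be the number of clauses covered by choices in earlier rounds. Let $R$ be the total size of the weak sets repaired in those rounds. Define
$$\ell(\tau)=\sqrt r\,e^{-56\lambda\tau},\qquad\varphi(\tau)=e^{-\ell(\tau)}.$$
We maintain, at the start of every round, a good state with
$$\rho+R/M\le\varphi(\tau).\tag{6}$$
Initially $\rho=R=0$. Repairs in the rounds cover at most $rR$ clauses, so (6) implies
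$$|U|/M=1-\tau-o(1).\tag{7}$$
We begin a new round as long as $\tau\le1-1/\lambda-2\eta$.

Within a round, the symbols $U,F,T,\rho,\ell,\varphi$ and the word "effective" refer to its start. The round consists of $m$ choices with $D$ options each, where
$$m=\lceil\varphi^2M/r\rceil,\qquad D=\lfloor\varphi T/M\rfloor .$$
For one choice, take any $k\in\{1,\dots,D\}$ and answer the queries of the tree as follows.

1. If the variable is already assigned in the state, give that value.
2. If it is live and not effective, reject it.
3. Reject the first $k-1$ effective live variables queried. Select the $k$-th, which ends the choice.

After each of these rejections and selections we restore goodness by repairs. By (R5), the round rejects at most $\varphi^4T+mD\le\varphi^3T$ edges.

Put $\delta=mr/M$, so that $\varphi^2\le\delta\le2\varphi^2$. We must check that the round can be completed and that it preserves (6).

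*The repairs succeed.* Let $B$ be the union of the weak sets picked so far in the round, and let $b=|B|$. Let $Y_1$ be the set of clauses covered so far by its choices. The sets $B$ and $Y_1$ are disjoint. Up to and including the first pick with $b\ge n$, if there is one, we have $b\le2n$. Then (R2) gives a set $X$, which we may take inside $U$, with
$$B\cup Y_1\subseteq X,\qquad |X|\le cb+\delta M+rb=O(M/r^2).$$

Take the test with $g=1$ on $B$, $g=2$ on $X\setminus B$, $g=0$ elsewhere, and $I=\{1\}$. It has
$$\pi=r\frac b{|U|}\Big(1-\frac{|X|}{|U|}\Big)^{r-1}\ge\frac{rb}{2M}.$$
By (R2), every passing edge is in $F$ or was rejected in this round. Hence (P4) yields
$$\#\{v\in F:\ v\cap B\ne\emptyset,\ v\cap Y_1=\emptyset\}\ge\Big(\frac{rb}{4M}-2\varphi^3\Big)T.\tag{8}$$
Since $|F|\le\varphi T$, we obtain $b\le5\varphi M/r<n$. So $b$ never reaches $n$, and all repairs succeed.

*No leaf is reached.* The round covers at most $\delta M+rb=O(\varphi M)$ clauses. The uncovered set therefore keeps at least $(1/\lambda+\eta)M$ clauses, and its value of $T(\cdot)$ stays above $T/2$. The loss stays below $4\varphi$, so (R4) applies at every node visited. Since the tree is finite, every choice is completed, whatever $k$ is.

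*The invariant is preserved.* Consider the end of the round and put $\theta=|Y_1|/|U|\le\lambda\delta$. The $m$ chosen edges are disjoint and effective, so
$$\sum_{v\in F}|v\cap Y_1|\ge\theta\,(r\rho-27\ell\varphi)\,T.$$
By (P4), at most $(r^2\theta^2+\xi)T$ of the $r$-edges inside $U$ have two or more clauses in $Y_1$. Therefore at least
$$[\theta(r\rho-27\ell\varphi)-r^3\theta^2-r\xi]\,T$$
edges of $F$ meet $Y_1$. These differ from the edges counted in (8), and both kinds leave $F$.

Denote the new values by primes. Adding the at most $\varphi^3T$ new rejections, and using $3\varphi^3+r^3\theta^2+r\xi=O(\delta\varphi)$, we get
$$\frac{|F'|}{T}\le\rho(1-r\theta)-\frac{rb}{4M}+28\lambda\delta\ell\varphi .$$
The repairs cover at most $rb$ clauses, so
$$1\ge\frac{T'}{T}\ge1-r\theta-\frac{\lambda r^2b}{M}\ge\frac12 .$$
In the difference $|F'|/T-\rho T'/T$ the terms $\rho r\theta$ cancel. Since $\lambda r^2\rho=o(1)$, we are left with
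$$(\rho'-\rho)\frac{T'}{T}\le-\frac bM+28\lambda\delta\ell\varphi,$$
and hence
$$\rho'+\frac bM\le\rho+56\lambda\delta\ell\varphi .\tag{9}$$

The derivative $d\varphi/d\tau=56\lambda\ell\varphi$ is increasing on $[0,1]$, because $\ell>1$ there. The last term of (9) is thus at most $\varphi(\tau+\delta)-\varphi(\tau)$. Since $R'=R+b$, inequality (6) holds for the next round.

### C. Counting the branches

Two different sequences of choices lead to different nodes. At their first difference, one walk selects a queried variable that the other rejects.

The values of $\tau$ and $m$ in successive rounds do not depend on the choices. By (7), on every branch
$$\ln D=r\,\big(\ln[\lambda(1-\tau)]-o(1)\big).$$
Since $mr=\delta M$ and $\delta=o(1)$, summing $m\ln D$ over the rounds gives a Riemann sum. The logarithm of the number of nodes is therefore at least
$$M\Big(\int_0^{1-1/\lambda-2\eta}\ln[\lambda(1-\tau)]\,d\tau-o(1)\Big)=M\big(\sigma(1-1/\lambda-2\eta)-o(1)\big).$$
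For small $\eta$ and large $K$ this exceeds $(s(\lambda)-\varepsilon)M$. The Theorem is proved. ∎

## V. COMPLEXITY AT THE TRANSITION

### A. The exponent

Equation (1) gives $\sigma(1)=\ln\lambda-1$. For fixed $\lambda<e$ and large $K$ the formula is therefore almost always unsatisfiable, and the Theorem bounds the running time of every DP algorithm from below.

In the Poisson ensemble, $\lambda=e$ is the leading-order annealing bound $\alpha_u=\frac e{e-1}\frac{\ln K}K$. Since $s(e)=1/e$, every search tree there has size
$$\exp\Big[\Big(\frac1e+o(1)\Big)M\Big]=\exp\Big[\frac{1+o(1)}{e-1}\,\frac{\ln K}{K}\,N\Big].\tag{10}$$

In the regular ensemble, Moore [4] proved that the formula is almost always satisfiable for $r<d^*$ and unsatisfiable for $r>d^*$, where
$$d^*=1+\frac{\ln K}{-(K-1)\ln(1-1/K)}=\ln K+1+o(1).$$
The first unsatisfiable degree is covered by the Theorem with $\lambda=e$. At that degree the smallest DP refutation has size $\exp[(1/e+o(1))M]$.

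### B. A faster complete algorithm

The classical device of meeting in the middle [16] already beats this bound. List the true variables of a solution in any order, and take the longest initial segment that covers at most $M/2$ clauses. This splits the solution into a single variable and two packings that each cover at most $M/2$ clauses.

Such packings are closed under taking subsets, so they can be enumerated in polynomial time per packing. Sort them by the sets they cover. For each packing and each variable disjoint from it, look up the complement of their union. This decides satisfiability.

For $\lambda>2$ the function $\sigma$ is still increasing at $1/2$. By (1), the running time is almost always at most $\exp[(\sigma(1/2)+o(1))M]$, and
$$\sigma(1/2)=\tfrac12\ln(2\lambda/e)<s(\lambda).$$
At $\lambda=e$ the base per clause is $\sqrt2\approx1.414$, against $e^{1/e}\approx1.445$ for every search tree. We do not claim that this algorithm is optimal.

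## VI. SUMMARY

For large $K$, and for each fixed $\lambda>1$, the annealed number of packings determines the exponent of every complete search tree for random positive 1-in-$K$-SAT. Sorting the variables, trimming at intermediate nodes, testing subformulae of up to $M/\ln^5K$ clauses and solving the linear relaxation change the logarithm of the size by only $o(M)$.

The exponent per variable in (10) vanishes like $\ln K/K$. This is consistent with the expectation of Ref. [1] that the problem is comparatively easy, and it fixes how easy the problem is for these algorithms.

The value of $K_0$ in our proof is very large, and the result says nothing about the constant $0.0067$ measured for $K=3$. It does not cover clause learning, cutting planes, branching on sums of variables, or a search that stops at its first solution. Whether general resolution has the same exponent $s(\lambda)$ is left open.

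## APPENDIX A: THE RANDOM FORMULA

We verify (P1)–(P4), allowing repeated variables in a clause as explained in Section II.

**Independent edges.** Both ensembles are conditioned versions of a model whose $N$ edges are independent. For the Poisson ensemble, let each variable occur in each clause an independent $\mathrm{Poisson}(K/N)$ number of times. For the regular ensemble, let each variable choose $r$ independent uniform clauses. The condition is that every clause has $K$ occurrences, which has probability at least $(e\sqrt K)^{-M}$. Passing to independent edges thus costs a factor $e^{O(rM)}$ in probability. An $r$-edge always means a variable with exactly $r$ occurrences, all in different clauses.

**(P1).** In either ensemble, $i$ given positions all contain variables from a given set of at most $k$ variables with probability at most $(k/N)^i$. The expected number of violating vertex sets of size $k$ is therefore at most
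$$\Big(\frac{2eN}k\Big)^k\Big(\frac{eKk}N\Big)^{31k/30}=\Big[2e\,(eK)^{31/30}(k/N)^{1/30}\Big]^k .$$
The bracket is below $1/2$ for $k\le100n_0$, and it tends to zero with $N$ for each fixed $k$. The sum over $k$ tends to zero.

**(P2).** This is immediate in the regular ensemble. In the Poisson ensemble the failure probability is at most
$$\binom N{n_0}\binom{KM}{r^2n_0}\Big(\frac{n_0}N\Big)^{r^2n_0}\le\Big[eK^{41}(ed/r^2)^{r^2}\Big]^{n_0}\to0 .$$

**(P3).** For $b\ge n_0$ there are at most $(eM/b)^{(r^3+1)b}=e^{O(r^4b)}$ pairs $(B,X)$ with $|B|=b$. It suffices to bound the failure probability for each pair by $\exp(-K^{\Omega(1)}b)$.

In the regular ensemble, expose the positions of $X\setminus B$ and then the $Kb$ positions of $B$. Each repeats an earlier variable with conditional probability at most $K|X|/N\le1/10$. If (P3) fails, at least half the positions of $B$ are repeats. This has probability at most $2^{Kb}10^{-Kb/2}$.

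In the Poisson ensemble, let $W$ count the variables that avoid $X\setminus B$ and have exactly $r-1$ occurrences outside $X$, all in different clauses. With independent edges, $W$ is binomial with mean
$$N\binom{M-|X|}{r-1}\Big(\frac KN\Big)^{r-1}e^{-K(M-b)/N}=\Omega(E).$$
So in the original ensemble $W=\Omega(E)$, except with probability $e^{O(rM)-\Omega(E)}$.

The number $W$ depends only on the clauses outside $B$. Fix those, and make the occurrences in $B$ independent at the cost of a factor $(e\sqrt K)^b$. Each of the $W$ variables now occurs exactly once in $B$ with probability $xe^{-x}$, where $x=db/M=O(1)$. The probability that none does is $\exp[-\Omega(Eb/M)]$. Since $E/M=K^{\Omega(1)}$, both failure probabilities have the required form.

**(P4).** There are $e^{O(M\ln r)}$ choices of $U$ and a test, because only the integers in $I\cap[-r^7,r^7]$ matter. With independent edges, the number that pass is binomial with mean $\pi T(U)$, up to an error bounded independently of $N$. Moreover,
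$$\xi T(U)\ge M\Big(\frac{1+\lambda\eta}{1+\eta}\Big)^re^{-O(\ln r)}\ge Mr^2 .$$
The exponential Markov inequality with parameters $\pm\ln2$ bounds the probability of each violation by $e^{-Mr^2/2}$. This outweighs both the number of tests and the factor $e^{O(rM)}$.
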